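# Cooperative Learning over Ground-to-Satellite Networks with an Arbitrary Sensitive Class: Optimal Regret and Data Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In ground-to-satellite federated learning (FL), clients offload their non-sensitive samples once, and the constellation carries these samples from one satellite to the next. Experiments indicate that this narrows the gap between IID and non-IID data. We study the case in which sensitivity is decided by the class label, so that the satellites hold no example of the class of interest. Normal readings come from an unknown distribution, while the sensitive events may be chosen by an adversary who knows the past data stream. We prove that offloading closes the gap up to a constant factor. For every classifier class and every normal distribution, an algorithm that gives the offloaded samples random labels has at most three times the regret forced by an IID stream. For classes of VC dimension $d$, with $T$ time slots and $m$ offloaded samples, the minimax regret is $\Theta(\sqrt{dT}+dT/(m+d))$. Without offloading, even VC dimension two can make it impossible to beat coin flipping. For separable data, we also determine the optimal trade-off among offloading, false alarms, and the number of events ever missed.

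**Index Terms**—Federated learning, data offloading, non-IID data, online learning, ground-to-satellite integrated networks

## I. Introduction

Satellites allow devices in remote regions to train a common model without terrestrial infrastructure. In the cooperative architecture of Han et al. [1], each client divides its samples into a sensitive part and a non-sensitive part, for example by class. Non-sensitive samples are offloaded before training and are passed to the incoming satellite at every handover. The training objective combines client-side losses with a satellite-side loss.

### A. Motivation and Challenge

**Motivation: what offloaded data are worth.** The experiments in [1] show that the penalty for non-IID data shrinks as more samples are offloaded. The convergence bound in [1] does not capture this effect. The usual explanation is that a shared dataset represents all classes [2]. That explanation is unavailable when an entire class is sensitive.

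**Exemplary use cases.** Disaster prediction and disease detection, two applications proposed in [1], naturally have this form. Normal readings are plentiful and harmless to share. Wildfires and outbreaks cannot be collected in advance, vary across regions, and may depend on everything that happened earlier. A statistical model is plausible for the first class but not for the second.

**Learning without a statistical model.** When both classes are arbitrary, sequential learnability is governed by the Littlestone dimension [3], [4]. This dimension is infinite even for thresholds on a line. Under the standard theory, therefore, linear classifiers and neural networks have no guarantee at all.

**Key questions.** Can samples of one class protect a learner against arbitrary heterogeneity in the other? Can this be done with ordinary training problems? Is offloading necessary, given that normal readings keep arriving on the ground? If so, how much is needed?

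### B. Main Contributions

We use the offloaded samples as *decoys*: the satellite pretends that a random subset of them are events. A client then raises an alarm whenever some optimal model does. Our results are as follows.

- **Heterogeneity of one class costs a constant factor.** With $m=T$, the regret is at most $3T$ times the Rademacher complexity under the normal distribution alone. An IID stream already forces one third of this bound. The upper bound covers non-convex models and the logistic loss, and uses two minimizations per slot (Theorem 1).
- **Offloading is necessary.** With $m=0$, there are classes of VC dimension two on which every learner errs with probability almost $1/2$ in every slot, although a fixed classifier is always correct (Theorem 2).
- **The optimal amount of offloading.** The minimax regret is $\Theta(\sqrt{dT}+dT/(m+d))$, with no logarithmic gap. Hence order $\sqrt{dT}$ offloaded samples are necessary and sufficient for the IID rate (Theorem 3).
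- **Finitely many missed events.** For separable data and false-alarm probability $\alpha$, the optimal number of misses over an infinite horizon is $\Theta\big(d\ln(m/d)/\ln(\alpha m/d)\big)$ (Theorem 4).

### C. Related Works

**Constrained adversaries.** VC classes are learnable online when all inputs are IID [5], [6], or when all inputs have bounded density with respect to a base measure [7]. Blanchard et al. [8] characterize the families of input distributions for which such guarantees hold. These conditions restrict the inputs of both classes. Our events may be arbitrary point masses.

**Adversarial injections.** The closest work is that of Goel et al. [9]. There, correctly labeled points are injected into an IID stream, and the learner may abstain on injected points at no cost. Reading an abstention as an alarm gives $O(d^2\log T)$ errors in our setting, provided that the data are separable and the distribution is known. For unknown distributions, Edelman and Goel [10] prove an $\Omega(\sqrt T)$ lower bound. Yu and Blanchard [11] obtain sublinear error for all VC classes against oblivious injections, and for structured classes against adaptive ones.

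Unlike these works, we allow arbitrary points in only one class. In return, we obtain optimal rates from finitely many samples, including for non-separable data. Theorem 2 also applies to their model.

**One public class.** Bassily et al. [12] learn halfspaces privately when only one label is sensitive. A small fixed family of slightly enlarged classifiers would reduce our problem to prediction with experts. Such families exist for halfspaces, but not for all VC classes [13]. The square-root saving in Theorem 3 parallels the saving in public data found in [14] for IID private learning.

**Techniques.** We build on perturbed-leader methods [15] and on random playouts with randomly labeled samples [16]–[18]. Retraining with an optimistic label on the test point appears in [19]. Our contribution is a one-sided use of these ideas, in which event slots incur no stability cost. We also adapt the level-set analysis of voting from [20] and the use of Ramsey theory to homogenize a learner from [21].

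### D. Organization

Section II gives the model, and Section III the algorithm. Section IV bounds the regret, Section V optimizes the amount of offloading, and Section VI concludes. The appendices contain all proofs.

## II. System Model and Overview of Approach

Samples lie in a measurable space $\mathcal X$. Label $0$ denotes a non-sensitive *normal reading*, and label $1$ a sensitive *event*. The model class $\mathcal F$ consists of measurable functions from $\mathcal X$ to a compact interval $I$. We take it to be countable only to avoid measurability conditions.

Before operation, the clients offload $m$ independent samples $z_1,\dots,z_m$ from an unknown normal distribution $P$. In slot $t$, a client in the covered cluster observes $x_t$, predicts a score $\hat y_t\in I$, and then learns the label $y_t$.

**Assumption 1** (Data stream). *Knowing $P$ and $(x_s,y_s)_{s<t}$, the environment chooses $y_t$ by an arbitrary randomized rule. If $y_t=1$, it also chooses $x_t$ arbitrarily. If $y_t=0$, then $x_t$ is a fresh draw from $P$. The stream is independent of the offloaded samples and of the learner's random choices.*

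An *environment* means $P$ together with such a rule. The learner's regret is

$$
\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_{y_t}(\hat y_t)-\inf_{f\in\mathcal F}L_T(f)\Big],\qquad L_t(f)=\sum_{s\le t}\ell_{y_s}(f(x_s)).
$$

**Assumption 2** (Losses). *The losses $\ell_0,\ell_1:I\to\mathbb R$ are 1-Lipschitz, $\ell_0$ is nondecreasing, and $\ell_1$ is nonincreasing.*

This includes the logistic, hinge and ramp losses. For a class $\mathcal H$ of binary classifiers, we use $I=[0,1]$ and the absolute loss $|\hat y-y|$. This is the error probability of an alarm raised with probability $\hat y$.

We identify a classifier with the set that it labels $1$. An environment is *separable* if some fixed $h^*\in\mathcal H$ contains all events and has $P(h^*)=0$. All constants hidden in asymptotic notation are absolute.

**Goal and overview of approach.** We seek the regret attainable on IID data. A learner that always gives the event label the benefit of the doubt keeps pace with the best model on event slots, wherever the events fall. Its only excess loss comes from normal slots on which nearly optimal models disagree. Decoys break such ties. They need to do so only under $P$, which is the distribution that the satellite has sampled.

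**Scope.** Our results are statistical. We assume exact solutions of the training problems, do not model latency or energy, and make no formal privacy claim.

## III. Proposed Algorithm

### A. Preprocessing Step: Turning Offloaded Data into Decoys

The satellite draws independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$ and a uniform integer $K\in\{0,\dots,m-1\}$. Its objective is $-D(f)$, where

$$
D(f)=\sum_{i=1}^{K}\varepsilon_i f(z_i).
$$

For binary classifiers, $-D$ equals, up to a constant, the training error on $K$ randomly labeled samples.

### B. Step 1: Cooperative Training

In slot $t$, the clients and the satellite minimize the sum of their objectives,

$$
Q_t(f)=L_{t-1}(f)-D(f). \tag{1}
$$

As in [1], ground samples enter only through their loss terms.

### C. Step 2: Optimistic Prediction

The observing client adds the term $-f(x_t)$, and the objective is minimized again. The prediction is the resulting decrease:

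$$
\hat y_t=\inf_f Q_t(f)-\inf_f\{Q_t(f)-f(x_t)\}. \tag{2}
$$

For binary classifiers, $Q_t$ is integer-valued. Rule (2) then raises an alarm exactly when some minimizer of $Q_t$ labels $x_t$ as an event.

> **Algorithm 1: Decoy-Assisted Cooperative Learning**
> 1. Offload $z_1,\dots,z_m$, and draw $K$ and the signs.
> 2. For $t=1,2,\dots$:
>    - Minimize (1), and predict by (2).
>    - Store $(x_t,y_t)$ at the observing client.
>    - At a handover, relay the decoys and their signs unchanged.

## IV. Regret Analysis

Define the Rademacher complexity under the normal distribution by

$$
\mathfrak R_m=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\varepsilon_i f(z_i).
$$

**Theorem 1** (Regret bound). *Under Assumptions 1 and 2, for all $m,T\ge1$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\le (m+2T)\,\mathfrak R_m .
$$

*Conversely, consider the absolute loss with $I=[0,1]$. For every $\mathcal F$ and $P$, there is an IID stream on which every learner has $\mathrm{Reg}_T=T\mathfrak R_T$, even if it knows $P$.*

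*Proof:* See Appendix B.

For the absolute loss and $m=T$, the minimax regret of each pair $(\mathcal F,P)$ thus lies between $T\mathfrak R_T$ and $3T\mathfrak R_T$. The behavior of the models away from the normal data plays no role.

The normal distribution may also differ among clusters. Suppose that the coverage schedule is fixed, so that slot $t$ has its own normal distribution $P_t$.

**Corollary 1** (Heterogeneous clusters). *Offload independent samples $z_t\sim P_t$ for $t\le T$. Use rule (2) with $Q_t(f)=L_{t-1}(f)-2\sum_{s>t}\varepsilon_sf(z_s)$. Then*

$$
\mathrm{Reg}_T\le2\,\mathbb E\sup_f\sum_{t=1}^T\varepsilon_tf(z_t).
$$

*Proof:* See Appendix B.

For VC dimension $d$, this is $O(\sqrt{dT})$, whatever the number of clusters and the lengths of their coverage periods.

## V. Offloading Optimization

We now consider binary classifiers and a single normal distribution.

### A. Necessity of Offloading

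One might hope to replace the offloaded samples by earlier normal readings from the stream. This fails because events may depend on those readings.

**Theorem 2** (No offloading). *For every $T$ and $\eta>0$, there are a finite domain, a class of VC dimension at most two, and a distribution over separable environments with the following properties. The labels are independent fair coins. Every learner with $m=0$ errs with probability at least $1/2-\eta$ in each of the first $T$ slots.*

*Proof:* See Appendix C.

Regard the events as injections and the abstentions as alarms. Theorem 2 then shows that, in the model of [9], finite VC dimension does not guarantee sublinear error when the distribution is unknown and the injections adapt to the past stream.

### B. Regret versus the Amount of Offloading

Let $\mathrm{Reg}^*(d,m,T)$ be the minimax regret under Assumption 1, maximized over classes of VC dimension at most $d$.

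**Theorem 3** (Optimal offloading). *For $2\le d\le T$ and $m\ge0$,*

$$
\mathrm{Reg}^*(d,m,T)=\Theta\Big(\sqrt{dT}+\frac{dT}{m+d}\Big).
$$

*Proof:* See Appendix D.

The first term is the cost of learning from IID data. The second is the cost of heterogeneity. They balance at the offloading ratio $m/T=\sqrt{d/T}$, which is the IID excess error itself. Further offloading adds handover traffic without improving the order of the regret.

The learner for Theorem 3 refines Algorithm 1. Ground readings resolve the coarse differences between models, and offloaded samples resolve only what remains. It enumerates a finite cover, so it needs more than two minimizations per slot.

### C. Missed Events versus False Alarms

A detector has *level* $\alpha$ if, in every separable environment and every slot, its alarm probability given $y_t=0$ is at most $\alpha$. The probability includes the offloaded sample.

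Let $\mathrm{Miss}^*(d,m,\alpha)$ be the minimax expected number of events missed by such a detector in a separable environment over an infinite horizon. We again maximize over classes of VC dimension at most $d$.

**Theorem 4** (Lifetime misses). *There is an absolute constant $C$ such that, for $d\ge1$ and $Cd/m\le\alpha\le1/20$,*

$$
\mathrm{Miss}^*(d,m,\alpha)=\Theta\Big(d\,\frac{\ln(m/d)}{\ln(\alpha m/d)}\Big).
$$

*Proof:* See Appendix E.

Thus $O(d/\alpha)$ offloaded samples limit the expected misses to $O(d\ln(1/\alpha))$, however long the system runs. With $O(d/\alpha^2)$ samples, this falls to $O(d)$.

## VI. Conclusion

Offloaded samples of one class make every VC class learnable at the IID rate against arbitrary events in the other class. We showed that such samples are necessary and determined how many are needed, up to constant factors. Two directions remain open: tolerating inexact training, and finding the optimal amount of offloading when the environment also reacts to the alarms.

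## Appendix A: Two Lemmas

We use the following standard facts about a class of VC dimension at most $d$ [22].

- It has at most $(eN/d)^d$ labelings on $N\ge d$ points, and hence at most $(e+eN/d)^d$ for every $N$.
- On any $N$ points, $\mathbb E\sup_h\sum_i\varepsilon_ih(x_i)=O(\sqrt{dN})$.
- The expected uniform deviation between true and empirical probabilities on $N$ IID points is $O(\sqrt{d/N})$.
- Its symmetric differences form a class of VC dimension $O(d)$.

Let $\Phi$ be a functional on bounded functions $U:\mathcal F\to\mathbb R$ that satisfies $\Phi(U+V)\le\Phi(U)+\sup V$. Write

$$
\delta(U,g)=\Phi(U+g)+\Phi(U-g)-2\Phi(U).
$$

**Lemma 1.** *Let $g,g_1,\dots,g_k$ be IID, uniformly bounded random functions on $\mathcal F$. Independently, draw uniform signs and a uniform $K\in\{0,\dots,k-1\}$. Put $D_j=\sum_{i\le j}\varepsilon_ig_i$ and $r=\mathbb E\sup D_k$. Then $\mathbb E\sup D_K\le r$, and for every fixed $U$,*

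$$
\mathbb E\,\delta(U+D_K,g)\le 2r/k .
$$

*Proof:* The first claim follows from Jensen's inequality. Averaging over $\varepsilon_{j+1}$ gives

$$
\mathbb E\,\delta(U+D_j,g)=2\big(\mathbb E\Phi(U+D_{j+1})-\mathbb E\Phi(U+D_j)\big).
$$

The sum over $j<k$ telescopes to $2(\mathbb E\Phi(U+D_k)-\Phi(U))\le2r$. ∎

The second lemma is the classical double-sampling argument.

**Lemma 2.** *Draw $n$ anchors and $k$ decoys IID from $P$, and let $\mathcal G$ be a nonempty countable family of sets. Let $X$ be the largest number of decoys in a member of $\mathcal G$ that contains no anchor, with $X=0$ if there is none. Let $\Pi$ be the number of labelings of all $n+k$ points by $\mathcal G$. Then*

$$
\mathbb EX\le\frac{1+\mathbb E\ln\Pi}{\ln(1+n/k)} .
$$

*Proof:* Condition on the pooled sample, and choose the $k$ decoy indices uniformly. Any $j$ given indices are all decoys with probability at most $e^{-\lambda j}$, where $\lambda=\ln(1+n/k)$. A union bound gives $\Pr(X\ge s)\le\min\{1,\Pi e^{-\lambda s}\}$ for all $s>0$. Integrate over $s$, and average over the pooled sample. ∎

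## Appendix B: Proofs of Theorem 1 and Corollary 1

**(i) One slot.** Put $G_t=Q_t-\inf Q_t$, and define

$$
u_t^+(x)=\sup_f\{f(x)-G_t(f)\},\qquad u_t^-(x)=\inf_f\{f(x)+G_t(f)\}.
$$

Since $G_t\ge0$ has infimum zero, both values lie in $I$, and $\delta_t(x):=u_t^+(x)-u_t^-(x)\ge0$. By (2), $\hat y_t=u_t^+(x_t)$. Let

$$
c_t=\inf_f\{G_t(f)+\ell_{y_t}(f(x_t))\}.
$$

Every $f$ satisfies $f(x_t)\le\hat y_t+G_t(f)$. Assumption 2 therefore gives

$$
G_t(f)+\ell_1(f(x_t))\ge\ell_1(\hat y_t).
$$

Similarly, $f(x_t)\ge u_t^-(x_t)-G_t(f)$ gives

$$
G_t(f)+\ell_0(f(x_t))\ge\ell_0(u_t^-(x_t))\ge\ell_0(\hat y_t)-\delta_t(x_t).
$$

Taking infima, we obtain

$$
\ell_{y_t}(\hat y_t)\le c_t+\mathbf 1\{y_t=0\}\,\delta_t(x_t). \tag{3}
$$

**(ii) Upper bound.** For the objective (1), $\sum_{t\le T}c_t=\inf Q_{T+1}-\inf Q_1$. Given the stream, each $D(f)$ has mean zero, so $\mathbb E\inf Q_{T+1}\le\mathbb E\inf L_T$. By Lemma 1, $-\mathbb E\inf Q_1=\mathbb E\sup D\le m\mathfrak R_m$.

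Condition on the past stream and on $y_t=0$. Then $x_t\sim P$ is independent of the decoys, whose law is unchanged. Apply Lemma 1 with $\Phi=\sup$, $U=-L_{t-1}$, $g_i(f)=f(z_i)$ and $g(f)=f(x_t)$. The conditional mean of $\delta_t(x_t)$ is at most $2\mathfrak R_m$. Summing (3) proves the upper bound.

**(iii) Lower bound.** Let $x_t\sim P$, and let the labels be independent fair coins. With $\sigma_t=2y_t-1$, the loss of a score $u$ is $y_t-\sigma_tu$. Every learner has expected loss $T/2$, whereas $\mathbb E\inf L_T=T/2-T\mathfrak R_T$. This proves Theorem 1.

**(iv) Heterogeneous clusters.** Inequality (3) also holds for the objective in Corollary 1. Define

$$
\Psi_t=\mathbb E\inf_f\Big\{L_t(f)-2\sum_{s>t}\varepsilon_sf(z_s)\Big\}.
$$

Then $\Psi_t=\mathbb E[\inf Q_t+c_t]$. Since $G_t\le 2G_t$, averaging over $\varepsilon_t$ gives

$$
\Psi_{t-1}=\mathbb E\inf Q_t-\mathbb E\sup_f\{2\varepsilon_tf(z_t)-G_t(f)\}\le\mathbb E\inf Q_t-\mathbb E\,\delta_t(z_t).
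$$

The sample $z_t\sim P_t$ is independent of $Q_t$, so $\mathbb E\delta_t(z_t)\ge\mathbb E[\mathbf 1\{y_t=0\}\delta_t(x_t)]$. By (3), the expected loss in slot $t$ is at most $\Psi_t-\Psi_{t-1}$. Summing gives $\mathrm{Reg}_T\le-\Psi_0$, as claimed. ∎

## Appendix C: Proof of Theorem 2

A *structure* is a finite set equipped with a fixed finite list of partial binary functions. An *embedding* is an injection that preserves whether each function is defined on a pair, and preserves its value when it is. For linearly ordered structures, embeddings must also preserve the order. We use the following result.

**Ramsey theorem for partial functions** [23], [24]. *For ordered structures $\mathbf A,\mathbf B$ and any finite number of colors, there is an ordered structure $\mathbf C$ with this property. For every coloring of the embeddings $\mathbf A\to\mathbf C$, there is an embedded copy of $\mathbf B$ in which all embeddings of $\mathbf A$ have the same color.*

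By iteration, this holds simultaneously for finitely many structures $\mathbf A$, each with its own coloring.

**(i) A template environment.** Let $Z$ be a large finite set. Consider words of length at most $T$ over $Z\cup\{+\}$. For each word $w$ that ends in $+$, create a vertex $v_w$. These vertices form a forest $W$ under the prefix order. Let $v^-$ be the parent of $v$, with $v^-=v$ for a root.

The structure $\mathbf B$ on $Z\cup W$ has only the following function values:

- $F_0(v_w,u)=v_w^-$ if $u$ is a proper descendant of $v_w$, or if $u\in Z$ does not occur in $w$.
- For each $a\in W$, $F_a(v,v')=a$ if $v,v'\in W$ are incomparable in the forest.

Let $P$ be uniform on $Z$. Independently draw fair labels $y_t$ and points $\zeta_t\sim P$. If $y_t=0$, set $x_t=w_t=\zeta_t$. If $y_t=1$, set $w_t=+$ and $x_t=v_{w_1\cdots w_t}$. Let $E$ be the event that $\zeta_1,\dots,\zeta_T$ are distinct. It is independent of the labels and has probability at least $1-T^2/|Z|$.

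On $E$, the value $F_0(x_i,x_j)$ is defined exactly when $y_i=1$ and $i<j$. It equals the last event before $x_i$, or $x_i$ itself if there is none. No $F_a$ is defined on the observed points, because the events form a chain.

Hence $i\mapsto x_i$ embeds into $\mathbf B$ a structure $\mathbf A_{y_{<t}}$ on $\{1,\dots,t\}$. This structure depends on $y_1,\dots,y_{t-1}$, *but not on $y_t$*.

**(ii) The domain and the class.** Let $\mathbf B^*$ be an ordered disjoint union of all linear orderings of $\mathbf B$. Let $\mathbf A_{y_{<t},\tau}$ denote $\mathbf A_{y_{<t}}$ with a linear order $\tau$. Fix $\gamma>0$. Apply the Ramsey theorem to $\mathbf B^*$ and all $\mathbf A_{y_{<t},\tau}$ with $t\le T$, using $\lfloor1/\gamma\rfloor+1$ colors. The resulting structure $\mathbf C$ is our domain.

Let $\mathcal H$ consist of the subsets $h$ with two properties:

- $h$ is closed under the partial functions.
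- Among any three distinct points of $h$, one lies in the closure of the other two.

A shattered triple would lie in some $h\in\mathcal H$. One of its points would then belong to every closed set containing the other two, contradicting shattering. Thus $\mathcal H$ has VC dimension at most two.

In any embedded copy of $\mathbf B$, the set $W$ belongs to $\mathcal H$. It is closed, and an incomparable pair generates all of it. If a triple has no incomparable pair, write it as $a,b,c$ in order of increasing depth. Applying $F_0(\cdot,c)$ repeatedly to $b$ then reaches $a$.

Since $W$ contains all events and avoids $Z$, every embedding of $\mathbf B$ gives a separable environment.

**(iii) Every learner fails.** Fix a randomized learner. Let $p(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ be its alarm probability. Color each embedding of $\mathbf A_{y_{<t},\tau}$ by $\lfloor p/\gamma\rfloor$, evaluated on the embedded points with labels $y_{<t}$. Choose a copy of $\mathbf B^*$ on which every such coloring is constant. Run the template environment in a uniformly random one of its components.

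Given $E$, the labels and the draws $\zeta_t$, the order $\tau$ of $x_1,\dots,x_t$ is uniform. Thus, given $E$, the pair $(y_{<t},\tau)$ is independent of $y_t$. This pair determines the alarm probability to within $\gamma$. The expected number of errors is therefore at least

$$
T\big(1/2-\gamma-T^2/|Z|\big).
$$

We choose $\gamma$ and $Z$ at the outset to make this at least $T/2-\eta$.

There are finitely many deterministic learners and finitely many embeddings. By the minimax theorem, one distribution over embeddings forces $T/2-\eta$ expected errors on every learner. The Bayes predictor for that distribution minimizes the error probability in each slot, and each of these probabilities is at most $1/2$. Each is therefore at least $1/2-\eta$. ∎

## Appendix D: Proof of Theorem 3

**(i) Lower bound.** Take all subsets of $d$ points and the uniform distribution. The standard estimate $T\mathfrak R_T=\Omega(\sqrt{dT})$, together with Theorem 1, gives the first term.

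For the second term, put $r=\lfloor d/2\rfloor$ and $q=1/(r+2m)$. Take $r$ disjoint copies of the domain in Theorem 2, with $\eta=1/4$, and add a dummy point. A classifier is a union of one classifier from each copy. The VC dimension is at most $2r\le d$.

Draw the hard environments of the copies independently. Let $P$ give weight $q$ to the normal distribution of each copy, and the remaining weight to the dummy. In each slot, with probability $rq/(1+rq)$, produce an event in a uniformly chosen copy, using that copy's rule and past.

A slot then falls in a given copy with probability $2q/(1+rq)\ge q$. Given that it does, its label is fair.

The offloaded sample avoids this copy with probability at least $1-mq\ge1/2$. On that event, the offloaded sample, the arrival times and all other copies are independent of the copy's environment and substream. They serve only as internal randomness for the learner, so Theorem 2 applies. The expected number of errors is at least

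$$
T\cdot rq\cdot\frac12\cdot\frac14\ \ge\ \frac{dT}{8(d+6m)} .
$$

The environment is separable, so this is also a lower bound on the regret.

**(ii) The learner.** If $m<d$, the trivial bound $T$ suffices, so let $m\ge d$. Let $w_1,w_2,\dots$ be the IID sequence that supplies the normal slots. Predict $1$ through the $d$-th normal slot, at a cost of at most $d$.

For $n=d,2d,4d,\dots$, epoch $n$ starts after the $n$-th normal slot. It ends with the $2n$-th normal slot, or at time $T$. It suffices to bound the regret of each epoch against its own best classifier.

Condition on the stream before epoch $n$, and let $\hat P$ be the empirical distribution of $w_1,\dots,w_n$. Partition $\mathcal H$ into cells according to the labels given to these points. Choose one representative per cell, and write $\bar h$ for the representative of the cell of $h$. Define

$$
\Phi(U)=\ln\sum_{\text{cells }c}\exp\Big(\sup_{h\in c}U(h)\Big).
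$$

This functional is convex and monotone, and it commutes with adding constants. Moreover,

$$
\sup U\le\Phi(U)\le\sup U+d\ln(en/d). \tag{4}
$$

For $x\in\mathcal X$, define three functions on $\mathcal H$:

$$
a_x(h)=2\bar h(x),\qquad b_x(h)=2\big(h(x)-\bar h(x)\big),\qquad g_x(h)=h(x).
$$

Thus $g_x=(a_x+b_x)/2$. Construct two independent perturbations as in Lemma 1:

- $D^a$ uses the functions $a_x$ at $n$ independent draws from $\hat P$.
- $D^b$ uses the functions $b_x$ at $k=\min\{m,\lfloor\sqrt{dn}\rfloor\}$ offloaded samples.

Let $r_a$ and $r_b$ be the corresponding values of $r$. They depend only on $w_1,\dots,w_n$, and $r_a=O(\sqrt{dn})$.

The set on which $h$ and $\bar h$ differ contains none of $w_1,\dots,w_n$. Applying Lemma 2 to symmetric differences, with these points as anchors, gives

$$
\mathbb Er_b\le2\,\frac{1+2d\ln(2en/d)}{\ln(1+\sqrt{n/d})}\le16d. \tag{5}
$$

The last step uses $(1+s)^3\ge2es^2$ for $s>0$.

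With $\sigma_s=2y_s-1$, the learner forms

$$
U_t=D^a+D^b+\sum_{s<t\text{ in the epoch}}\sigma_sg_{x_s}
$$

and predicts $\hat y_t=\Phi(U_t+g_{x_t})-\Phi(U_t)\in[0,1]$.

**(iii) Telescoping.** For both labels,

$$
\Phi(U_{t+1})-\Phi(U_t)=\sigma_t\hat y_t+\mathbf 1\{y_t=0\}\,\delta(U_t,g_{x_t}).
$$

The regret of the epoch is $\sup_h\sum_t\sigma_th(x_t)-\sum_t\sigma_t\hat y_t$. Given the stream, both perturbations have mean zero. By (4) and Lemma 1, the expected regret of the epoch is at most

$$
d\ln(en/d)+r_a+r_b+\mathbb E\sum_{t:\,y_t=0}\delta(U_t,g_{x_t}). \tag{6}
$$

**(iv) Normal slots.** Convexity gives

$$
\delta(U,g_x)\le\tfrac12\delta(U,a_x)+\tfrac12\delta(U,b_x).
$$

Condition on the past stream and on $y_t=0$. Lemma 1, applied with $D^a$ fixed, gives $\mathbb E\delta(U_t,b_{x_t})\le2r_b/k$.

For the other term, let $\pi$ give each cell probability proportional to $\exp(\sup_cU)$. Let $p(x)$ be the $\pi$-probability that the representative contains $x$, and put $v(x)=p(x)(1-p(x))\le1/4$. Since $a_x$ is constant on each cell,

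$$
\delta(U,a_x)=\ln\big(1+(e^2+e^{-2}-2)\,v(x)\big)\in[3v(x),\,6v(x)].
$$

The quantity $2v(x)$ is the probability that two independent representatives drawn from $\pi$ disagree at $x$. Put $\Gamma=\sup_{h,h'}|P(h\ne h')-\hat P(h\ne h')|$. Then, simultaneously for all $U$,

$$
\int\delta(U,a_x)\,dP\le6\int v\,d\hat P+3\Gamma\le2\int\delta(U,a_x)\,d\hat P+3\Gamma .
$$

This uniformity is what permits the events to depend on $w_1,\dots,w_n$. Lemma 1, applied under $\hat P$ with $D^b$ fixed, now gives $\mathbb E\delta(U_t,a_{x_t})\le4r_a/n+3\Gamma$.

**(v) Summation.** The epoch has at most $n$ normal slots. Hence (6) is at most

$$
d\ln(en/d)+3r_a+(1+n/k)\,r_b+\tfrac32n\Gamma .
$$

This is a nonnegative function of $w_1,\dots,w_n$, so we may average it whether or not the epoch is reached. By (5) and $\mathbb E\Gamma=O(\sqrt{d/n})$, its mean is $O(\sqrt{dn}+dn/m)$. The geometric sum over $n\le T$ is $O(\sqrt{dT}+dT/m)$. ∎

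## Appendix E: Proof of Theorem 4

Write $\rho=\alpha m/d\ge C$, where $C$ is a sufficiently large constant.

**(i) The detector.** Put $n=\lfloor m/4\rfloor$ and $k=\lfloor n/\sqrt\rho\rfloor$. Then $1\le k<n$ and $k+1\ge m/(5\sqrt\rho)$. From disjoint parts of the offloaded sample, form two groups, each with $n$ anchors and $k$ decoys.

For one group, let $V_t$ consist of the classifiers that contain all earlier events and no anchor. Almost surely, $h^*\in V_t$. Let $s_t$ be the largest number of decoys in a member of $V_t$. The group *fires* on $x$ if some member attaining $s_t$ contains $x$. The detector raises an alarm when both groups fire.

**(ii) Misses.** The nonnegative integer $s_t$ never increases. If the group does not fire on an event, all maximizers leave $V_t$, and $s_t$ decreases. By Lemma 2, the expected number of misses is at most

$$
2\,\mathbb Es_1\le\frac{2+2d\ln(em/d)}{\ln(1+\sqrt\rho)}=O\Big(d\,\frac{\ln(m/d)}{\ln\rho}\Big).
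$$

**(iii) False alarms.** Fix the past stream, and let $q(x)$ be the probability that one group fires on $x$. The groups are independent, so the false-alarm probability is $\int q^2\,dP$.

Regard a fresh $x\sim P$ as decoy number $k+1$. Call one of the $k+1$ decoys *pivotal* if deleting it lowers the largest decoy count over $V_t$. The group fires on $x$ exactly when $x$ is pivotal. Every pivotal decoy belongs to every maximizer for the $k+1$ decoys.

Fix a measurable set $R$. The pivotal decoys in $R$ therefore lie in a single set $h\cap R$ that contains no anchor. Apply exchangeability, then Lemma 2 to $\{h\cap R:h\in\mathcal H\}$. The expected number of pooled points in $R$ is at most $mP(R)$, so Jensen's inequality gives

$$
\int_Rq\,dP\le\frac{3d}{k+1}\ln\Big(e+\frac{emP(R)}d\Big).
$$

For $0<u<1$, take $R=\{q>u\}$ and put $\xi_u=mP(q>u)/d$. We obtain

$$
u\,\xi_u\le15\sqrt\rho\,\ln(e+e\xi_u)\le15\sqrt\rho\,\big(1+\sqrt{\xi_u}\big).
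$$

Hence $\xi_u\le900\rho/u^2$. Substituting this into the first inequality gives

$$
\int q^2\,dP=\frac{2d}m\int_0^1u\,\xi_u\,du\le\frac{30d\sqrt\rho}m\int_0^1\ln\Big(e+\frac{900e\rho}{u^2}\Big)du=O\Big(\frac{d\sqrt\rho\,\ln\rho}m\Big).
$$

For large $C$, this is at most $d\rho/m=\alpha$.

**(iv) The hard instance.** Put

$$
\mu=\frac1{400m},\qquad \beta=1+\lceil3200\rho\rceil,\qquad L=\Big\lfloor\frac{\ln(200m/d)}{\ln\beta}\Big\rfloor .
$$

Since $\alpha\le1/20$, we have $L\ge1$, and so $L=\Omega(\ln(m/d)/\ln\rho)$.

Take $d$ complete $\beta$-ary trees of depth $L$. The domain consists of their non-root nodes and a dummy point. A classifier selects one root-to-leaf path in each tree. No two nodes of one tree are shattered, so the VC dimension is at most $d$.

Choose $h^*$ uniformly. Let $P$ give mass $\mu$ to each node outside $h^*$, and the remaining mass to the dummy. This is possible because $2d\beta^L\mu\le1$. In each slot, the environment picks a uniformly random unfinished tree and presents the next node of its target path. Before each of the first $\lceil dL/2\rceil$ events, at least $d/2$ trees are unfinished.

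Given a level-$\alpha$ detector, define a modified detector that receives a Poisson number of samples with mean $10m$. It uses the first $m$ samples, and stays silent if there are fewer. It still has level $\alpha$. By Chebyshev's inequality, its detection probability is at least $0.87$ times the original one.

Given $h^*$, the sample counts at the nodes are now independent. They are Poisson with mean $\lambda=1/40$ outside $h^*$, and zero on $h^*$.

**(v) Each event is likely to be missed.** Condition on the past events. In an unfinished tree, let $x$ be a child of the last revealed node, or of the root if none has been revealed. Let $\nu_1$ be the law of the counts in the subtree of $x$ when the target passes through $x$. Let $\nu_0$ be their law when it does not.

If $J\ge1$ is the number of nodes shared by two independent uniform paths starting at $x$, then

$$
\int\Big(\frac{d\nu_1}{d\nu_0}\Big)^2d\nu_0=\mathbb Ee^{\lambda J}\le\frac{e^\lambda}{1-e^\lambda/\beta}<1.04 .
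$$

The total variation distance between $\nu_0$ and $\nu_1$ is thus at most $0.1$. Moving the target from $x$ to a sibling changes the counts in only two subtrees. It therefore changes the alarm probability at $x$ by at most $0.2$.

Consider the children of the current nodes in all unfinished trees. At least $d(\beta-1)/2$ of them lie outside $h^*$, and each has mass $\mu$. Apply the level constraint to the environment that follows the same past with a normal slot. The average alarm probability on these children is at most

$$
\frac{2\alpha}{d(\beta-1)\mu}\le\frac14 .
$$

Averaging the comparison over trees and sibling pairs shows that the modified detector catches the next event with probability at most $0.45$. The original detector catches it with probability less than $0.6$. Its expected number of misses is therefore at least $0.2\,dL$. ∎

## References

[1] D.-J. Han, S. Hosseinalipour, D. J. Love, M. Chiang, and C. G. Brinton, "Cooperative federated learning over ground-to-satellite integrated networks: Joint local computation and data offloading," arXiv:2312.15361, 2023.

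[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," arXiv:1806.00582, 2018.

[3] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *COLT*, 2009.

[5] A. Lazaric and R. Munos, "Hybrid stochastic-adversarial on-line learning," in *COLT*, 2009.

[6] A. Rakhlin, K. Sridharan, and A. Tewari, "Online learning: Stochastic, constrained, and smoothed adversaries," in *NeurIPS*, 2011.

[7] N. Haghtalab, T. Roughgarden, and A. Shetty, "Smoothed analysis with adaptive adversaries," in *FOCS*, 2021.

[8] M. Blanchard, A. Shetty, and A. Rakhlin, "Characterizing online and private learnability under distributional constraints via generalized smoothness," arXiv:2602.20585, 2026.

[9] S. Goel, S. Hanneke, S. Moran, and A. Shetty, "Adversarial resilience in sequential prediction via abstention," in *NeurIPS*, 2023.

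[10] E. Edelman and S. Goel, "Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds," preprint, 2026.

[11] J. Yu and M. Blanchard, "Distribution-free sequential prediction with abstentions," preprint, 2026.

[12] R. Bassily, S. Moran, and A. Nandi, "Learning from mixtures of private and public populations," in *NeurIPS*, 2020.

[13] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Near optimal distributed learning of halfspaces for two parties," in *COLT*, 2021.

[14] N. Alon, R. Bassily, and S. Moran, "Limits of private learning with access to public data," in *NeurIPS*, 2019.

[15] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[16] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *NeurIPS*, 2012.

[17] N. Haghtalab, Y. Han, A. Shetty, and K. Yang, "Oracle-efficient online learning for smoothed adversaries," in *NeurIPS*, 2022.

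[18] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin, "Smoothed online learning is as easy as statistical learning," in *COLT*, 2022.

[19] A. Pacchiano, S. Singh, E. Chou, A. Berg, and J. Foerster, "Neural pseudo-label optimism for the bank loan problem," in *NeurIPS*, 2021.

[20] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy, "Majority-of-three: The simplest optimal learner?" in *COLT*, 2024.

[21] N. Alon, R. Livni, M. Malliaris, and S. Moran, "Private PAC learning implies finite Littlestone dimension," in *STOC*, 2019.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] J. Hubička and J. Nešetřil, "All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms)," *Advances in Mathematics*, 2019.

[24] D. M. Evans, J. Hubička, and J. Nešetřil, "Ramsey properties and extending partial automorphisms for classes of finite structures," *Fundamenta Mathematicae*, 2021.
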